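\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\relu}{\operatorname{ReLU}}
\newcommand{\sgn}{\operatorname{sgn}}
\newenvironment{pf}[1]{\par\medskip\noindent\textbf{Proof of #1.}}{\hfill$\square$\par\medskip}

\title{Short Proofs for the Flexible Transmitter Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wu, Zhang, Jiang, and Zhou showed that the flexible transmitter network (FTNet) is universal, can be exponentially smaller than real ReLU networks, and has no suboptimal local minimum. We give short, self-contained proofs of these results: i) recurrent universality follows from a single approximation of the transition and output maps; ii) the separation follows from a finite difference on $3\times3$ grids, with no Fourier analysis, and in the stronger form that two active complex neurons outperform any prescribed number of real ones; iii) the theorem on local minima follows from the open mapping theorem, and needs no smoothness of the loss.
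\end{abstract}

\section{Introduction}

The flexible transmitter neuron of Zhang and Zhou~\cite{zz} carries two real signals, which are stored as one complex number. Networks of such neurons are called FTNets, and come in a feedforward form (F-FTNet) and a recurrent form (R-FTNet). Wu, Zhang, Jiang, and Zhou~\cite{wu} developed their theory and compared them with real feedforward and recurrent networks (FNNs and RNNs).

The proofs in~\cite{wu} are long, and those of the separation theorems import a difficult lower bound. That paper has three main conclusions, and we simplify the proof of each. Our Theorems~1--7 are numbered like the theorems they replace.
\begin{enumerate}
\item \emph{Universality} (Theorems~\ref{t1} and~\ref{t2}). In the recurrent case, one approximation and one induction replace a six-step construction and three auxiliary lemmas.
\item \emph{Separation} (Theorems~\ref{t3} and~\ref{t4}). We place the XOR pattern on grids of very different scales. A finite difference detects XOR on every grid, but detects a given ReLU neuron on at most three. This replaces both the Eldan--Shamir lower bound and the approximation of radial functions by complex networks.
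\item \emph{Local minima} (Theorem~\ref{t7}). The map from parameters to predictions is open. This replaces two long lemmas and all power series estimates.
\end{enumerate}
Theorem~\ref{t1} and the worst-case guarantees (Theorems~\ref{t5} and~\ref{t6}) use essentially the original constructions and are included for completeness. No result about neural networks is assumed.

Section~\ref{s2} discusses earlier work and Section~\ref{s3} defines the models. Sections~\ref{s4}, \ref{s5}, and~\ref{s6} treat the three conclusions and can be read independently. Section~\ref{s7} closes with two questions.

\section{Related Works}\label{s2}

\noindent\textbf{Universal Approximation.} Leshno et al.~\cite{leshno} proved that non-polynomial activations give universal FNNs, and Hornik~\cite{hornik} treated locally Riemann integrable activations. Lemma~\ref{dense} and its proof are this classical material; see also~\cite{pinkus}. For RNNs, one approximates the transition map and absorbs the output matrix into the recurrent weights~\cite{sz}. This is also the plan in~\cite{wu}. We keep it, but approximate the output at the same time as the transition.

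\medskip\noindent\textbf{Approximation Complexity.} The separation in~\cite{wu} combines the Fourier-analytic bound of Eldan and Shamir~\cite{es} with an upper bound for complex-reaction networks~\cite{zgz}. Wu et al.~\cite{wu23} later showed that a finite real network with one hidden layer cannot learn a single non-degenerate complex neuron. Elementary obstructions to exact representation are also known~\cite{mb}, but the separation requires a constant error at exponential width. The closest method is that of Safran~\cite{safran}, who separates ReLU depths by placing exponentially many small copies of a hard function in general position, so that each hyperplane meets few of them. We share his use of large scales and his count of the blocks that one neuron can affect. Our construction is planar and needs no general position or copying network, because a line is allowed to cross every block. Annihilating ridge functions by mixed derivatives or differences is a classical device; see~\cite{ds}.

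\medskip\noindent\textbf{Local Minima.} Nouiehed and Razaviyayn~\cite{nr} developed openness as a tool for excluding suboptimal local minima. Among other cases, they treat real networks with strictly monotone activations at weights of full rank. Behrends~\cite{behrends} determined where matrix multiplication is open, and the last step of Lemma~\ref{open} is an easy case of his result. Liu~\cite{liu} studied complex networks with quadratic activation through their Hessians. We apply the openness method to FTNet, where it works at every parameter value.

\section{Preliminary}\label{s3}

Activations act entrywise, semicolons stack vectors, and $\bm1$ is the all-ones vector. Inputs lie in $\R^I$. An FTNet of width $H\ge I+1$ has an activation $\sigma:\C\to\C$ and weights $\mathbf Z\in\C^{H\times H}$, $\bm\alpha\in\R^H$, which amount to $2H^2+H$ real parameters. Put $\kappa(\bm x)=(\bm x;0;\dots;0;1)\in\R^H$. The F-FTNet computes $\bm\alpha^\top\re\sigma(\mathbf Z\kappa(\bm x))$. The R-FTNet starts from a chosen $\bm r_0\in\R^H$ and computes real vectors $\bm s_t,\bm r_t$ and outputs $y_t$ by
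\[
\bm s_t+\ii\bm r_t=\sigma\big(\mathbf Z(\kappa(\bm x_t)+\ii\bm r_{t-1})\big),\qquad y_t=\bm\alpha^\top\bm s_t,\qquad t=1,\dots,T.
\]
The zReLU activation is $\rho(z)=z$ if $\re z\cdot\im z\ge0$, and $\rho(z)=0$ otherwise.

An FNN of width $N$ computes $\bm a^\top\relu(\mathbf W\bm x+\bm b)$, where $\bm a\in\R^N$ and $\relu(u)=\max\{u,0\}$. An RNN of width $N$ computes $\bm m_t=\relu(\mathbf W\bm x_t+\mathbf V\bm m_{t-1}+\bm b)$ and $y_t=\bm a^\top\bm m_t$ from a fixed $\bm m_0\in\R^N$. Their weights are arbitrary real numbers. A discrete-time open dynamical system (DODS) computes
\[
\bm h_t=\varphi(\bm x_t,\bm h_{t-1}),\qquad y_t=\psi(\bm h_t),\qquad t=1,\dots,T,
\]
from a fixed $\bm h_0\in\R^d$, where $\varphi$ and $\psi$ are continuous.

The following lemma handles all the padding of matrices that we shall need.

\begin{lemma}\label{embed}
Let $\mathbf A\in\C^{m\times I}$, $\mathbf B\in\C^{m\times m}$, $\bm b,\bm u_0\in\C^m$, and $\bm a\in\R^m$. Then $\bm a^\top\re\sigma(\mathbf A\bm x+\bm b)$ is computed by an F-FTNet of width $\max\{m,I+1\}$. If $\sigma(0)=0$, the outputs of
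\[
\bm u_t=\sigma(\mathbf A\bm x_t+\mathbf B\im\bm u_{t-1}+\bm b),\qquad y_t=\bm a^\top\re\bm u_t
\]
are computed by an R-FTNet of width $m+I+1$.
\end{lemma}

\begin{pf}{Lemma~\ref{embed}}
For the first claim, pad $(\mathbf A,\mathbf 0,\bm b)$ and $\bm a$ with zero rows to obtain $\mathbf Z$ and $\bm\alpha$. For the second, use blocks of sizes $I,m,1$. Let the middle block row of $\mathbf Z$ be $(\mathbf A,-\ii\mathbf B,\bm b)$ and the others be zero. Take $\bm\alpha=(\bm0;\bm a;0)$ and $\bm r_0=(\bm0;\im\bm u_0;0)$. By induction, $\kappa(\bm x_t)+\ii\bm r_{t-1}=(\bm x_t;\ii\im\bm u_{t-1};1)$ and $\bm s_t+\ii\bm r_t=(\bm0;\bm u_t;0)$.
\end{pf}

\section{Universal Approximation}\label{s4}

\begin{definition}
A function $\tau:\R\to\R$ is admissible if it is continuous almost everywhere and there is a bounded open interval $J$ on which it is bounded and not almost everywhere equal to a polynomial.
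\end{definition}

For locally bounded $\tau$, this is exactly the hypothesis of~\cite{wu}. Boundedness is left implicit there, but local essential boundedness is assumed in the theorem quoted from~\cite{leshno}. Appendix~\ref{app} covers the essentially bounded case, and shows that both theorems below are false if boundedness is dropped altogether.

\subsection{Universal Approximation of F-FTNet}

\begin{theorem}\label{t1}
Suppose that $\sigma_1(u)=\re\sigma(u+c\ii)$ is admissible for some $c\in\R$. Then every continuous function on a compact set $K\subset\R^I$ is a uniform limit of F-FTNets.
\end{theorem}

The theorem reduces to the real case, whose classical proof we recall.

\begin{lemma}\label{dense}
If $\tau$ is admissible and $K\subset\R^n$ is compact, then every continuous function on $K$ is a uniform limit of linear combinations of functions $\tau(\bm w^\top\bm x+b)$.
\end{lemma}

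\begin{pf}{Lemma~\ref{dense}}
Let $\mathcal V$ be the space of these limits. By the Weierstrass theorem, it suffices to show that $\mathcal V$ contains each monomial $\bm x^\beta$. Let $k$ be its degree. The $k$-th distributional derivative of $\tau$ is nonzero on $J$, so $\int\tau\eta^{(k)}\ne0$ for some $\eta\in C_c^\infty(J)$. Hence
\[
G(u)=\int\tau(u+s)\eta(s)\,ds=\int\tau(s)\eta(s-u)\,ds
\]
is smooth near $0$, and $G^{(k)}(0)\neq0$.

Let $\omega_\delta(s)$ be the oscillation of $\tau$ on $J\cap(s-\delta,s+\delta)$. Uniformly for small $u$, the Riemann sum $\delta\sum_{j\in\mathbb Z}\tau(u+j\delta)\eta(j\delta)$ is within $\|\eta\|_\infty\int_J\omega_\delta+O(\delta)$ of $G(u)$. This bound tends to $0$ with $\delta$, by bounded convergence. Thus $G(\bm w^\top\bm x)\in\mathcal V$ for all small $\bm w$. Difference quotients in $\bm w$ converge uniformly on $K$, so all derivatives in $\bm w$ also lie in $\mathcal V$. The derivative of multi-order $\beta$ at $\bm w=\bm0$ is $G^{(k)}(0)\bm x^\beta$.
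\end{pf}

\begin{pf}{Theorem~\ref{t1}}
For real weights, $\bm a^\top\sigma_1(\mathbf A\bm x+\bm b)=\bm a^\top\re\sigma(\mathbf A\bm x+\bm b+c\ii\bm1)$. Apply Lemmas~\ref{embed} and~\ref{dense}.
\end{pf}

\subsection{Universal Approximation of R-FTNet}

\begin{theorem}\label{t2}
Suppose that $\sigma(0)=0$ and that, for some $c\in\R$, both $\sigma_1(u)=\re\sigma(u+c\ii)$ and $\sigma_2(u)=\im\sigma(u+c\ii)$ are admissible. For every compact $K\subset\R^I$, every DODS is a uniform limit of R-FTNets on $K^T$.
\end{theorem}

The original statement also assumes that $K$ is convex, which is not needed. In the proof, the imaginary parts compute the next state, while the real parts compute the next output from the same arguments.

\begin{pf}{Theorem~\ref{t2}}
Translate the state space so that $\bm h_0=\bm0$, and put $\chi=\psi\circ\varphi$. Given $k\ge1$, apply Lemma~\ref{dense} on the closed ball of radius $k$ about the origin of $\R^{I+d}$, using $\sigma_2$ for each coordinate of $\varphi$ and $\sigma_1$ for $\chi$. Pool all the neurons, giving coefficient zero to unused ones. We obtain maps with real weights,
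\[
\varphi_k(\bm x,\bm h)=\mathbf C\sigma_2(\mathbf A\bm x+\mathbf B\bm h+\bm b),\qquad
\chi_k(\bm x,\bm h)=\bm a^\top\sigma_1(\mathbf A\bm x+\mathbf B\bm h+\bm b),
\]
that are within $1/k$ of $\varphi$ and $\chi$ on this ball. By Lemma~\ref{embed}, an R-FTNet computes
\[
\bm u_0=\bm0,\qquad \bm u_t=\sigma(\mathbf A\bm x_t+\mathbf B\mathbf C\im\bm u_{t-1}+\bm b+c\ii\bm1),\qquad y_t^k=\bm a^\top\re\bm u_t .
\]
With $\bm h^k_t=\mathbf C\im\bm u_t$, this gives $\bm h^k_t=\varphi_k(\bm x_t,\bm h^k_{t-1})$ and $y^k_t=\chi_k(\bm x_t,\bm h^k_{t-1})$.

Suppose that $\bm h^k_{t-1}\to\bm h_{t-1}$ uniformly on $K^T$ as $k\to\infty$, which is true for $t=1$. Since $\bm h_{t-1}$ is bounded on $K^T$, the points $(\bm x_t,\bm h^k_{t-1})$ eventually lie in one fixed closed ball. On that ball, $\varphi_k$ and $\chi_k$ converge uniformly to the uniformly continuous maps $\varphi$ and $\chi$. Hence $\bm h^k_t\to\bm h_t$ and $y^k_t\to y_t$ uniformly on $K^T$. The theorem follows by induction on $t$.
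\end{pf}

\section{Approximation Complexity}\label{s5}

In this section FTNets use the activation $\rho$. The \emph{error} of $g$ for a target $f$ under a distribution $\mathcal D$ is $\mathbb E_{\mathcal D}\|f-g\|_2^2$. An $(\varepsilon,\mathcal D)$-approximation in the sense of~\cite{wu} is one with error at most $\varepsilon$.

\subsection{Approximation-Complexity Advantage of FTNet}

Let $I\ge2$. Our target is the continuous function
\[
f(\bm x)=\min\{1,\relu(x_1x_2)\}.
\]
Put $P=\{-1,1,3\}$. For $j\ge1$, the \emph{$j$-th grid} consists of the nine points
\[
\bm\xi_j(p,q)=(100^jp;\,100^{2j}q;\,0;\dots;0)\in\R^I,\qquad p,q\in P .
\]
Let $\mathcal D_N$ be uniform on the $54N$ points of the first $6N$ grids.

\begin{theorem}\label{t3}
For every $N\ge1$, the following hold for the target $f$ under $\mathcal D_N$.
\begin{enumerate}
\item An F-FTNet of width $I+1$ has error $0$.
\item Every FNN of width at most $N$ has error at least $1/162$.
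\end{enumerate}
\end{theorem}

\begin{theorem}\label{t4}
For all $N,T\ge1$, the following hold under $\mathcal D_N^T$ for the DODS with $\varphi(\bm x,\bm h)=\bm x$ and $\psi=f$.
\begin{enumerate}
\item An R-FTNet of width $I+3$ has error $0$.
\item Every RNN of width at most $N$ has error at least $T/162$.
\end{enumerate}
\end{theorem}

These imply Theorems~3 and~4 of~\cite{wu}, which ask for constants $I_0,c,\varepsilon_0>0$ and, for each $I\ge I_0$, a target and a distribution with the following properties. For every $\varepsilon>0$, an F-FTNet with at most $\max\{3c^2I^{15/2}/\varepsilon^2,27I^2\}$ parameters has error at most $\varepsilon$, whereas no FNN with at most $\varepsilon_0\mathrm e^{\varepsilon_0I}$ parameters has error at most $\varepsilon_0$. In the recurrent case, the budgets are $3(cI^{15/4}/\varepsilon+3I)^2$ and $\varepsilon_0\mathrm e^{\varepsilon_0I}/4$, and both errors are multiplied by $T$. Our FTNets have width at most $3I$, hence at most $27I^2$ parameters, and a real network has no more neurons than parameters. So we may take $I_0=2$, $c=1$, $\varepsilon_0=1/200$, and $N=\lceil\mathrm e^I\rceil$.

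The proofs use a second difference in each of the two coordinates. Set $(\gamma_{-1},\gamma_1,\gamma_3)=(1,-2,1)$ and
\[
\Lambda_jg=\sum_{p,q\in P}\gamma_p\gamma_q\,g(\bm\xi_j(p,q)).
\]
Since $\sum_p\gamma_p=\sum_p\gamma_pp=0$, we have $\Lambda_jg=0$ whenever $g(\bm\xi_j(p,q))$ is affine in $p$ for each fixed $q$, or affine in $q$ for each fixed $p$.

\begin{lemma}\label{three}
If $g(\bm x)=\relu(\bm w^\top\bm x+b)$, then $\Lambda_jg\ne0$ for at most three values of $j$.
\end{lemma}

\begin{pf}{Lemma~\ref{three}}
On the $j$-th grid, $g=\relu(Ap+Bq+b)$, where $A=100^jw_1$ and $B=100^{2j}w_2$. Suppose that one of $|A|,|B|,|b|$ exceeds nine times each of the other two. Since $1/2\le|p|,|q|\le7/2$, the corresponding term determines the sign of $Ap+Bq+b$. That sign then depends only on $p$, only on $q$, or on neither. So $g$ is affine in one variable for each fixed value of the other, and $\Lambda_jg=0$.

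Consequently, if $\Lambda_jg\ne0$, the two largest of $|A|,|B|,|b|$ are nonzero and have ratio in $[1/9,9]$. For each of the three possible pairs, the ratio is a geometric sequence in $j$ that grows or shrinks by a factor of at least $100>81$ per step. It therefore lies in $[1/9,9]$ for at most one $j$.
\end{pf}

\begin{pf}{Theorem~\ref{t3}}
On every grid, $f$ equals $1$ where $x_1x_2>0$ and $0$ where $x_1x_2<0$, and $x_1+1$ has the sign of $x_1$. Hence, on every grid,
\begin{equation}\label{two}
f(\bm x)=\re\rho(x_1+1+\ii x_2)-\re\rho(x_1+\ii x_2).
\end{equation}
Lemma~\ref{embed} with $m=2$ gives the first claim.

For the second, $f(\bm\xi_j(p,q))=(1+\sgn p\,\sgn q)/2$ and $\sum_p\gamma_p\sgn p=-2$, so $\Lambda_jf=2$ for every $j$. Let $g$ be an FNN of width at most $N$. By Lemma~\ref{three} and linearity, $\Lambda_jg=0$ for at least $3N$ of the first $6N$ grids. On each of them, the Cauchy--Schwarz inequality gives
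\[
4=\big(\Lambda_j(f-g)\big)^2\le36\sum_{p,q\in P}\big((f-g)(\bm\xi_j(p,q))\big)^2 .
\]
The error of $g$ is thus at least $3N\cdot\frac19\cdot\frac1{54N}=\frac1{162}$.
\end{pf}

\begin{pf}{Theorem~\ref{t4}}
The DODS outputs $f(\bm x_t)$ at time $t$. The first claim follows from Eq.~\eqref{two} and Lemma~\ref{embed} with $m=2$ and $\mathbf B=\mathbf0$. For the second, condition on $\bm x_1,\dots,\bm x_{t-1}$. Then $\bm m_{t-1}$ is fixed, so the RNN output at time $t$ is an FNN of width at most $N$ in $\bm x_t$, which still has distribution $\mathcal D_N$. Apply Theorem~\ref{t3}, average over the past, and sum over $t$.
\end{pf}

Atoms are not essential to the argument. It is unchanged if we shift all $p$ by $u$ and all $q$ by $v$, where $|u|,|v|\le1/2$, and fix $x_3,\dots,x_I$ at any values in $[0,1]$. Averaging over these choices gives a distribution with a density for which both theorems hold. The argument does use very different scales, as the original statements allow. It makes no claim about the particular radial target of~\cite{es}.

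\subsection{Worst-Case Guarantee of FTNet}

\begin{theorem}\label{t5}
Every FNN of width $N$ is computed exactly by an F-FTNet of width $\max\{N,I+1\}$.
\end{theorem}

\begin{theorem}\label{t6}
Every RNN of width $N$ is computed exactly by an R-FTNet of width $2N+I+1$.
\end{theorem}

In particular, each $(\varepsilon,\mathcal D)$-approximation by a real network gives one by an FTNet of the stated width.

\begin{pf}{Theorems~\ref{t5} and~\ref{t6}}
For real $v$ we have $\relu(v)=\re\rho(v+\ii)=\im\rho(1+\ii v)$. The first equality and Lemma~\ref{embed} give Theorem~\ref{t5}. For an RNN, put $\bm v_t=\mathbf W\bm x_t+\mathbf V\bm m_{t-1}+\bm b$ and
\[
\bm u_0=(\bm0;\ii\bm m_0),\qquad\bm u_t=\rho(\bm v_t+\ii\bm1;\ \bm1+\ii\bm v_t)\in\C^{2N}.
\]
For $t\ge1$, the real part of the first half of $\bm u_t$ and the imaginary part of the second half both equal $\bm m_t$. So $\bm v_t$ is affine in $(\bm x_t,\im\bm u_{t-1})$ and $y_t$ is linear in $\re\bm u_t$. Apply Lemma~\ref{embed} with $m=2N$.
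\end{pf}

\section{Local Minima}\label{s6}

Given samples $\bm x_1,\dots,\bm x_n\in\R^I$ and real labels $\bm y=(y_1,\dots,y_n)$, let $\mathbf X$ be the $H\times n$ matrix with columns $\kappa(\bm x_j)$. The predictions of an F-FTNet and its empirical loss are
\[
F(\mathbf Z,\bm\alpha)=\bm\alpha^\top\re\sigma(\mathbf Z\mathbf X)\in\R^n,\qquad
\hat L(\mathbf Z,\bm\alpha)=\sum_{j=1}^nl\big(F_j(\mathbf Z,\bm\alpha)-y_j\big).
\]

\begin{theorem}\label{t7}
Let the samples be linearly independent, and let $\sigma$ be holomorphic on $\C$ and nonconstant. Let $l$ vanish at $0$, decrease strictly on $(-\infty,0)$, and increase strictly on $(0,\infty)$. If $\hat L(\mathbf Z,\bm\alpha)>0$, then every neighborhood of $(\mathbf Z,\bm\alpha)$ contains a point of strictly smaller loss.
\end{theorem}

Theorem~7 of~\cite{wu} is the case where $\sigma$ is not a polynomial and $l$ is analytic. In that case $l\ge0$, so every local minimum has loss zero and is global. The original proof also uses that $l'$ vanishes only at $0$ and that the Taylor series of $l$ converges on $\R$. These properties fail for the permitted losses $\int_0^uv(v-1)^2\,dv$ and $\ln\cosh u$, respectively, and we need neither.

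Recall that a map is \emph{open} if it sends open sets to open sets. Linear surjections between finite-dimensional spaces are open, as are compositions and finite Cartesian products of open maps. The open mapping theorem says that a nonconstant holomorphic function on $\C$ is open.

\begin{lemma}\label{open}
Under the hypotheses of Theorem~\ref{t7}, the map $F$ is open.
\end{lemma}

\begin{pf}{Lemma~\ref{open}}
The matrix $\mathbf X$ has rank $n$. Hence $n\le H$, and $\mathbf Z\mapsto\mathbf Z\mathbf X$ is a linear surjection onto $\C^{H\times n}$. Since $\re\sigma:\C\to\R$ is open, $\Phi(\mathbf Z)=\re\sigma(\mathbf Z\mathbf X)$ is an open map into $\R^{H\times n}$.

Let $U\ni\mathbf Z$ and $V\ni\bm\alpha$ be open. We need an open subset of $F(U\times V)$ that contains $F(\mathbf Z,\bm\alpha)$. If $\bm\alpha\ne\bm0$, then $\mathbf M\mapsto\bm\alpha^\top\mathbf M$ is a linear surjection onto $\R^n$, and we take $\bm\alpha^\top\Phi(U)$. If $\bm\alpha=\bm0$, choose a matrix $\mathbf M$ of rank $n$ in the open set $\Phi(U)$; such matrices are dense because $n\le H$. Then $\{\bm\beta^\top\mathbf M:\bm\beta\in V\}$ is open, lies in $F(U\times V)$, and contains $\bm0=F(\mathbf Z,\bm0)$.
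\end{pf}

\begin{pf}{Theorem~\ref{t7}}
The residual $\bm e=F(\mathbf Z,\bm\alpha)-\bm y$ is nonzero, since the loss is positive. By Lemma~\ref{open}, every neighborhood of $(\mathbf Z,\bm\alpha)$ contains a point with residual $\theta\bm e$ for some $\theta\in(0,1)$. Its loss is smaller, because $l(\theta e_j)<l(e_j)$ whenever $e_j\ne0$ and the other terms are unchanged.
\end{pf}

\section{Conclusion and Prospect}\label{s7}

The three main conclusions of~\cite{wu} follow from a limit over finitely many time steps, a finite difference on nine points, and the open mapping theorem. Two questions lie beyond these arguments. One is whether an equally elementary separation exists under a distribution with a single scale, such as the Gaussian. The other is how far Theorem~\ref{t7} extends to linearly dependent samples.

\appendix
\section{The Boundedness Hypothesis}\label{app}

This appendix only compares hypotheses and is not used in the proofs above.

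\medskip\noindent\textbf{Essential boundedness suffices for the $L^\infty$ norm used in~\cite{wu}.} Suppose that $\tau$ is admissible except that it is only essentially bounded on $J$. Clipping its values on $J$ gives an admissible $\tilde\tau$ that equals $\tau$ almost everywhere. In Lemma~\ref{dense} we may use only vectors $\bm w$ without zero entries, since they are dense and $G(\bm w^\top\bm x)$ is continuous in $\bm w$, uniformly on $K$. In Theorems~\ref{t1} and~\ref{t2}, each argument of $\sigma_1$ or $\sigma_2$ is then a nonconstant affine function of the current input once the earlier inputs are fixed. By Fubini's theorem and induction on $t$, undoing the clipping changes the outputs only on a null set.

\medskip\noindent\textbf{Boundedness cannot simply be omitted.} There is a Cantor set $E\subset(0,\infty)$ whose elements are algebraically independent over $\mathbb Q$~\cite{vn,myc}. It is null, since its rational translates are disjoint. Let $\tau=k$ on the $k$-th bounded component of $\R\setminus E$, and $\tau=0$ elsewhere. Then $\tau$ is continuous almost everywhere, is not almost everywhere a polynomial, and is essentially unbounded near every point of $E$.

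Take $\sigma(z)=(1+\ii)\tau(\re z)$, $I=T=1$, and $K=[0,1]$. Every FTNet has the form $a_0+\sum_{k\ge1}a_k\tau(\ell_k(x))$, with finitely many nonzero coefficients $a_k$ and distinct nonconstant affine maps $\ell_k$. Two of the sets $\ell_k^{-1}(E)$ share at most two points. Indeed, three common points would have images $p_1,p_2,p_3\in E$ and $q_1,q_2,q_3\in E$ satisfying
\[
(p_1-p_3)(q_2-q_3)=(p_2-p_3)(q_1-q_3).
\]
By algebraic independence this is a polynomial identity. Unique factorization gives $\{p_1,p_3\}=\{q_1,q_3\}$ and $\{p_2,p_3\}=\{q_2,q_3\}$, so the two maps would coincide.

If some $\ell_k^{-1}(E)$ meets $(0,1)$, it does so in infinitely many points. One of them lies in none of the other sets, and the network is essentially unbounded near it. Otherwise the network is constant on $(0,1)$. In either case its $L^\infty$ distance from $g(x)=x$ is at least $1/2$.

\end{document}
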